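\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\blam}{\boldsymbol{\lambda}}

\begin{document}
\title{The Limits of Efficient Control in Distributed Computing Networks with Mixed-Cast Service Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Throughput-optimal policies for distributed computing networks give each request a minimum-cost placement and route, which is NP-hard to find once data can be multicast. We determine how much throughput must be given up by a policy with polynomial running time and polynomial expected backlog. The network is undirected, and packets may be copied but not coded. A service is an arbitrary acyclic graph of functions, each of which is available at a given set of nodes and may be executed at several of them. Let $n$ bound the size and the integer parameters of the instance. We develop a policy that supports a fraction $\exp(-O(\sqrt{\log n\log\log n}))$ of the capacity region. Unless NP has randomized quasi-polynomial-time algorithms, this is optimal up to the constant in the exponent, even on tree networks with unit-size data and free computation. In terms of the total data size $W$ of a service, the policy supports a fraction $\Omega(1/(W\log^3 n))$, and under the same assumption the exponent of $W$ cannot be lowered. The policy keeps its guarantees if every function must be executed exactly once. In that case, again under the same assumption, one multicast stream in an otherwise tree-shaped service already forces a loss of $\exp(\Omega(\sqrt{\log n}))$.
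\end{abstract}

\section{Introduction}

Distributed computing networks process data on its way from sources to users, and the services that they host are increasingly graphs rather than chains. An augmented reality service merges several live feeds. A distributed inference service passes the same intermediate result to many shards of a model. Each function runs only where its code, data, or hardware is installed. An operator can save bandwidth by {\em multicasting} a result to the functions that need it, or by {\em recomputing} it close to them. These decisions have to be made for every request, and they have to be made quickly.

The {\bf dynamic} control problem is well understood when running time is not a concern. Backpressure is throughput-optimal for unicast service chains \cite{dcnc}. The UCNC policy of Zhang, Sinha, Llorca, Tulino, and Modiano \cite{ucnc}, which builds on \cite{umw}, is throughput-optimal for chains with any mix of unicast and multicast traffic. It prices links and processors by virtual queue lengths and sends each packet along a minimum-cost route. The approach was recently extended to service graphs without multicast or recomputation \cite{li}. In both cases the minimum-cost route is NP-hard to compute. It is observed in \cite[Sec.~VII-B]{ucnc} that an $\alpha$-approximate route retains a fraction $1/\alpha$ of the capacity region. This leaves open which $\alpha$ is attainable, and whether a policy of a different design could do better.

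The {\bf static} placement and routing problem can be solved exactly for service trees with one destination \cite{sdm}, and for service graphs of bounded treewidth when each dependency is routed separately \cite{rds,yang}. Multi-criteria approximations for graphs with shared streams were developed in \cite{idago}, and the effect of recomputation on partitioning and scheduling was studied in \cite{papp}. The closest work to ours is \cite{vldm}, which allows both multicast and recomputation in an undirected network, without placement or processing constraints. It shows that the maximum rate is MAX SNP-hard to compute. For plans without recomputation, it gives an $O(D\log n)$-approximation, where $D$ is the largest number of consumers of a result. The related metric labeling and group Steiner problems have polylogarithmic approximations \cite{kt,gkr} and polylogarithmic hardness \cite{cn,hk}.

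However, for general services in undirected networks, we know of no earlier guarantee of the form $n^{o(1)}$, and of no hardness result that excludes a polylogarithmic one. In this work, we show that the answer lies strictly between polylogarithmic and polynomial, and we locate it. Call a policy {\em efficient} if its running time and its expected backlog are polynomial. Throughout, $n$ bounds the size and the integer parameters of the instance, network coding is not used, and
$$\psi(n)=\sqrt{\ln n\,\ln\ln n}.$$

We obtain the following results for undirected networks.
\begin{itemize}
\item We develop an efficient policy that supports a fraction $e^{-O(\psi(n))}$ of the capacity region for arbitrary service graphs, with or without recomputation. It also supports a fraction $\Omega(1/(W\log^3 n))$, where $W$ is the total data size of a service. It needs no knowledge of the arrival rates (Theorem~\ref{th:policy}).
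\item We prove that both guarantees are tight when recomputation is allowed, unless NP has randomized quasi-polynomial-time algorithms. No efficient policy, of any design, supports a fraction $e^{-c\psi(n)}$ for a certain constant $c>0$, or a fraction $1/(W^{1-\epsilon}\,\mathrm{polylog}\, n)$ (Theorem~\ref{th:hard}).
\item Under the same assumption, we show that a loss of $\exp(\Omega(\sqrt{\log n}))$ remains when recomputation is forbidden. It is caused by a single multicast stream that feeds a service tree (Theorem~\ref{th:tree}).
\end{itemize}

These results concern what is possible in polynomial time. The policy is centralized, and the polynomials in its analysis have large degrees that we have not tried to reduce.

The remaining sections proceed as follows. Section~\ref{sc:model} describes the model, and Section~\ref{sc:capacity} defines the capacity region and efficient policies. Section~\ref{sc:routing} develops the routing algorithm, and Section~\ref{sc:physical} turns it into a policy for the physical network. Section~\ref{sc:limits} gives the lower bounds, Section~\ref{sc:extensions} treats directed links, and Section~\ref{sc:conclusion} concludes.

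\section{System Model}\label{sc:model}

\subsection{Computing network model}
The network is a connected undirected graph $(\VV,\EE)$. We refer to nodes and links together as {\em resources}. Time is slotted, and resource $j$ has a positive integer capacity $\mu_j$. In one slot, a node $u$ performs at most $\mu_u$ units of computation, and a link $e$ carries at most $\mu_e$ packets in its two directions together. A node can store and copy packets, but packets are neither coded nor compressed.

\subsection{Service model}
Each commodity $c$ has a service, which is a directed acyclic graph on a set $\OO_c$ of functions. If there is an arc from $a$ to $b$, then $a$ is an {\em input} of $b$, and $b$ is a {\em consumer} of $a$. Function $a$ is available at a nonempty set of nodes $\NN_a\subseteq\VV$. One execution requires $r_a\ge0$ units of computation and outputs $w_a\ge 1$ packets, where $r_a$ and $w_a$ are integers. All consumers of $a$ use the same output, so it can be multicast. A function without inputs is a {\em source}, and is available at exactly one node. A destination is represented by a function that is available only at the destination node.

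The multicast chains of \cite{ucnc} correspond to a path that is followed by one such function for each destination. Flow scaling is expressed by the sizes $w_a$.

\subsection{Traffic model}
In slot $t$, $A_c(t)$ requests of commodity $c$ arrive. The arrival vectors are i.i.d.\ over time with mean $\blam$, and the system is initially empty. Function $a$ can be executed for a request at a node of $\NN_a$ once that node holds all output packets of all inputs of $a$ for the same request. An execution may be spread over several slots. The request is {\em finished} when each of its functions has been executed.

We consider two regimes. With {\em recomputation}, a function may be executed at several nodes for the same request, as happens in \cite{ucnc} when a packet is duplicated before it is processed. Under {\em single execution}, this is forbidden.

Let $n\ge16$ be the smallest integer that bounds $|\VV|$, $|\EE|$, $\sum_c|\OO_c|$, and all $\mu_j$, $r_a$, and $w_a$. We assume that $A_c(t)\le n$. Let $W=\max_c\sum_{a\in\OO_c}w_a$.

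\section{Policy space and capacity region}\label{sc:capacity}

\subsection{Embeddings}
The following notion takes the place of the service chain Steiner tree of \cite{ucnc}.

\begin{defn}
An \emph{embedding} of commodity $c$ assigns to every $a\in\OO_c$ a nonempty set of \emph{sites} $S_a\subseteq\NN_a$ and a set of links $E_a\subseteq \EE$. For every consumer $b$ of $a$, each node of $S_b$ must be joined to a node of $S_a$ by a possibly empty path in $E_a$. Under single execution, we also require $|S_a|=1$.
\end{defn}

The {\em load} of an embedding is the vector $\ell$ given by
$$\ell_u=\sum_{a:\,u\in S_a}r_a,\qquad \ell_e=\sum_{a:\,e\in E_a}w_a .$$
Every entry of $\ell$ is at most $n^2$.

\subsection{Capacity region}
The capacity region $\Lambda$ is the set of all $\blam\ge0$ for which
\begin{equation}\label{eq:region}
\sum_c\lambda_c\,\bar\ell^{(c)}\le\mu
\end{equation}
holds for some convex combinations $\bar\ell^{(c)}$ of the loads of embeddings of $c$. It depends on the regime.

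This is the usual characterization \cite{ucnc,li,vldm}. Given a finished request, choose one output packet of each function $a$ uniformly at random, and let $E_a$ be the set of links crossed by its copies. This gives a random embedding whose expected load is at most the work actually performed, so \eqref{eq:region} is necessary for stability. Conversely, a rate in the interior of $\Lambda$ can be supported by assigning requests to embeddings at random and reserving capacity for each embedding.

\subsection{Efficient policies}
A policy is a randomized algorithm that is given the network and the services, observes the arrivals, and chooses transmissions and executions that obey the rules of Section~\ref{sc:model}. Randomized search can trade running time for very long queues \cite{tassiulas}. As in \cite{stt}, we therefore limit both.

\begin{defn}\label{def:eff}
A policy is \emph{efficient with ratio $\alpha$} if there are fixed polynomials such that, on every instance,
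\begin{enumerate}
\item the decisions of the first $t$ slots are computed in time $\mathrm{poly}(n,t)$;
\item if $\alpha\blam\in\Lambda$, then the expected number of unfinished requests is at most $\mathrm{poly}(n)$ at every time.
\end{enumerate}
\end{defn}
The ratio $\alpha$ may depend on $n$ and $W$.

\section{Dynamic routing in a virtual system}\label{sc:routing}

Given a price $p_j$ for every resource, the cost of an embedding is $p\cdot\ell$. Let $\OPT_c(p)$ be the minimum cost for commodity $c$. We first approximate this minimum, and then set the prices using virtual queues.

\subsection{Approximate minimum-cost embedding}

\begin{thm}\label{th:oracle}
There is an absolute constant $C$ such that the following holds in both regimes, with
$$\beta=\min\{e^{C\psi(n)},\ CW\ln^3n\}.$$
Given a commodity $c$ and integer prices in $[1,n^{19}]$, a randomized polynomial-time algorithm returns an embedding of expected cost at most $\beta\,\OPT_c(p)+1$.
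\end{thm}

The second term of $\beta$ is obtained by sending all outputs over one group Steiner tree. We describe here the algorithm for the first term, writing $\OO$ for $\OO_c$. It draws on the use of hierarchical partitions for metric labeling \cite{kt}, and on threshold rounding followed by uncrossing for submodular partition problems \cite{ce}. The proofs of the theorem and of Lemmas~\ref{lm:family}--\ref{lm:round} are in Appendix~\ref{ap:oracle}.

\emph{Clustering: }
Let $\mathrm{dist}$ be the shortest-path metric defined by the link prices. Distances between distinct nodes lie in $[1,n^{20}]$. Let
$$h=\Big\lceil\sqrt{\ln n/\ln\ln n}\,\Big\rceil,\qquad \sigma=\lceil n^{20/h}\rceil .$$
By \cite{bartal}, for any $\delta>0$ one can sample in polynomial time a partition of $\VV$ into parts of diameter at most $\delta$ that separates any two nodes $u,v$ with probability at most $c_0\ln n\cdot\mathrm{dist}(u,v)/\delta$. Here $c_0\ge1$ is an absolute constant.

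For $1\le i<h$, sample such a partition with $\delta=\sigma^{h-i}$. For $i=h$, take the partition into single nodes. The {\em level-$i$ clusters} are the parts of the common refinement of the first $i$ partitions, and $\VV$ is the only level-$0$ cluster. Clusters of different levels are regarded as distinct, so they form a tree of height $h$ whose leaves are the nodes. A level-$i$ cluster $K$ with $i\ge1$ has {\em length} $\Delta_K=\sigma^{h-i+1}$, which bounds the diameter of its parent.

\emph{Covering families: }
Think of $X\subseteq\OO$ as the set of functions executed inside a cluster. We say that $X$ {\em cuts} $a$ if $b\in X$ and $b'\notin X$ for some pair $(b,b')\in\Pi_a$, where $\Pi_a$ depends on the regime.
\begin{itemize}
\item With recomputation, $\Pi_a$ consists of the pairs $(b,a)$ in which $b$ is a consumer of $a$.
\item Under single execution, $\Pi_a$ consists of all ordered pairs drawn from $a$ and its consumers.
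\end{itemize}
Let $\kappa(X)$ be the sum of $w_a$ over the functions $a$ that $X$ cuts.

A {\em covering family} assigns a set $X_K\subseteq\OO$ to each cluster $K$, such that
\begin{enumerate}
\item $X_\VV=\OO$ at the root;
\item if $K$ is not a leaf, then $X_K$ is contained in the union of the sets of its children;
\item at a leaf $u$, every $a\in X_u$ has $u\in\NN_a$.
\end{enumerate}
Its cost is
\begin{equation}\label{eq:famcost}
\sum_{K\text{ not the root}}\Delta_K\,\kappa(X_K)+\sum_{u\in\VV}\sum_{a\in X_u}p_ur_a .
\end{equation}

\begin{lem}\label{lm:family}
The expected minimum cost of a covering family is at most $4c_0h\sigma\ln n\cdot\OPT_c(p)$.
\end{lem}

A covering family need not describe a placement, because a child may hold functions that its parent does not. The output of such a function may then have to enter the parent without being paid for. The next lemma shows that this freedom is harmless.

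\begin{lem}\label{lm:uncross}
A covering family can be converted in polynomial time into an embedding of at most twice its cost.
\end{lem}

\emph{Rounding: }
The minimum cost of a covering family is at least the value of the following linear program, with variables $x_{a,K}\ge0$ and $y_{a,K}\in[0,1]$.
\begin{align*}
\min\ &\sum_{K\text{ not the root}}\sum_a\Delta_Kw_ax_{a,K}+\sum_{u}\sum_ap_ur_ay_{a,u}\\
\text{s.t. }\ &y_{a,\VV}=1,\qquad y_{a,u}=0\ \text{ for } u\notin\NN_a,\\
&y_{a,K}\le\sum_{K'\text{ child of }K}y_{a,K'}\ \text{ for } K\text{ not a leaf},\\
&x_{a,K}\ge y_{b,K}-y_{b',K}\ \text{ for } (b,b')\in\Pi_a .
\end{align*}
Solve the program, and let $\gamma=52\ln n$. For every cluster $K$ other than the root, draw $\xi_K$ independently and uniformly from $[\frac1{2n},\frac1{2n}+\frac1\gamma]$. Set $\theta_\VV=1$ at the root, and $\theta_{K'}=\theta_K\xi_{K'}$ for each child $K'$ of $K$. Let
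$$X_K=\{a:\ y_{a,K}\ge\theta_K\}.$$

\begin{lem}\label{lm:round}
These sets form a covering family with probability at least $1-n^{-23}$. The expectation of \eqref{eq:famcost} is at most $\gamma^{2h}$ times the value of the linear program.
\end{lem}

\emph{Interpretation: }
Clustering loses a factor of about $\sigma=n^{O(1/h)}$, and rounding loses a polylogarithmic factor at each of the $h$ levels. The choice of $h$ balances the two losses. Section~\ref{sc:limits} shows that this balance cannot be improved when recomputation is allowed.

\subsection{Virtual queues}
We select embeddings in the manner of \cite{umw,ucnc}. Time is divided into frames of $F=n^{14}$ slots. Each resource has a virtual queue $\tilde Q_j$, which is reset to zero at the start of every frame. In slot $t$ of a frame, the arriving requests are embedded by the algorithm of Theorem~\ref{th:oracle}, with prices $p_j=\tilde Q_j(t)+1$. If $\ell(t)$ is their total load, then
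\begin{equation}\label{eq:virtual}
\tilde Q_j(t+1)=\big(\tilde Q_j(t)+8\ell_j(t)-\mu_j\big)^+ .
\end{equation}
At most $n^2$ requests arrive in a slot, so $\ell_j(t)\le n^4$. The prices are thus at most $8n^4F+1\le n^{19}$, as Theorem~\ref{th:oracle} requires.

\begin{lem}\label{lm:virtual}
Let $Z_j$ be the total load placed on resource $j$ during a frame. If $8\beta\blam\in\Lambda$, then
$$\E\max_j Z_j/\mu_j\le F/8+n^6\sqrt F .$$
\end{lem}

The proof is a drift argument and is given in Appendix~\ref{ap:policy}.

\section{Control of the physical network}\label{sc:physical}

The scheduling rules of \cite{ucnc,li} are shown there to give rate stability, whereas Definition~\ref{def:eff} asks for a polynomial backlog. We use batches with random offsets, an idea from packet scheduling \cite{lmr}.

An embedding is carried out as a list of {\em tasks}. Take the functions in topological order. For function $a$, first list its executions at the sites $S_a$. Then list the transmissions of its output along a forest in $E_a$ that is grown outward from $S_a$ and reaches all sites of its consumers. Each node either executes $a$ or receives its output at most once. The list therefore has at most $H=n^2$ tasks, and each task needs at most $n$ units of work at a single resource.

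\begin{algorithm}[h]
\caption{Control policy for service graphs.}\label{alg}
\begin{enumerate}
\item {\bf Route Selection}. Embed each arriving request using the prices $\tilde Q_j(t)+1$, and update the virtual queues by \eqref{eq:virtual}.
\item {\bf Batching}. At the end of a frame, its requests form a batch. Give each of them an independent uniform offset $o\in\{0,\dots,H-1\}$, and reset the virtual queues.
\item {\bf Scheduling}. Serve the batches one at a time, in order. A batch is served in $2H-1$ rounds, and the $i$-th task of a request with offset $o$ is performed in round $o+i$. A round lasts at least one slot, and ends when all its tasks are done.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{th:policy}
In an undirected network, with recomputation or under single execution, Algorithm~\ref{alg} is efficient with ratio
$$8\beta=\min\{e^{O(\psi(n))},\ O(W\log^3n)\}.$$
If $8\beta\blam\in\Lambda$, then the expected delay of every request is also polynomial in $n$.
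\end{thm}

The proof, in Appendix~\ref{ap:policy}, shows that a batch takes at most half a frame on average, and then treats the batches as the customers of a single queue.

\section{Limits of efficient control}\label{sc:limits}

We now bound the ratio of every efficient policy. The bounds hold even for policies that are told the arrival rates. Let $\mathrm{BPQP}$ denote the class of problems that can be decided with bounded error in time $2^{\mathrm{polylog}(N)}$ on inputs of length $N$.

\begin{thm}\label{th:hard}
Suppose that recomputation is allowed, and consider tree networks with $w_a=1$ and $r_a=0$ for all functions.
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, there is a constant $c>0$ such that no policy is efficient with ratio $e^{c\psi(n)}$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no policy is efficient with ratio $W^{1-\epsilon}\ln^qn$, for any constants $\epsilon\in(0,1)$ and $q$.
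\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy is efficient with ratio $\ln^qn$, for any constant $q$.
\end{enumerate}
\end{thm}

\begin{thm}\label{th:tree}
Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, there is a constant $c>0$ such that, in either regime, no policy is efficient with ratio $e^{c\sqrt{\ln n}}$. This holds for tree networks with $r_a=0$, and for services in which every function except one source has at most one consumer.
\end{thm}

If the shared source in Theorem~\ref{th:tree} is replaced by a separate source for each consumer, then the service is a tree, and a minimum-cost embedding is found by dynamic programming \cite{sdm}. The whole loss is thus due to one multicast stream.

Both theorems come from a construction that places a set cover instance at every node of a tree. Recursive reductions on trees were used for the group Steiner problem in \cite{hk}, where the gap grows linearly with the height. Here every executed function needs {\em all} of its inputs, which makes the gaps multiply.

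\subsection{Set cover}
An instance consists of at most $m_0$ elements, at most $m_0$ sets that together contain all elements, and an integer $1\le k_0\le m_0$. It is a {\em yes} instance if $k_0$ sets suffice to cover the elements, and a {\em no} instance if every cover has at least $gk_0$ sets. Distinguishing the two is NP-hard in each of the following cases.
\begin{enumerate}
\item[(a)] $g=\lfloor c_1\ln m_0\rfloor$, for an absolute constant $c_1>0$ \cite{rs,ds}.
\item[(b)] $g=2$, and every set has at most $B$ elements, for an absolute constant $B$ \cite{trevisan}.
\end{enumerate}
We assume that $m_0$ is large, so that $g\ge2$. In case (b) we also assume that there are at most $Bk_0$ elements, since otherwise the answer is clearly not yes.

Take $M$ disjoint copies of the instance, and let $m=Mm_0$ and $k=Mk_0$. After adding empty sets, we have a universe $U$ with $|U|\le m$, and sets $U_j$ indexed by $j\in\mathbb Z_m$. In a yes instance, $k$ sets cover $U$. In a no instance, at least $gk$ are needed.

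\subsection{Network and services}
The network is the complete $m$-ary tree of height $h$, where $h$ is now a free parameter. A node at depth $i$ is a word $v\in\mathbb Z_m^i$. The link to its parent is its {\em uplink}, and is said to have depth $i$.

There is one commodity for each $\pi\in\mathbb Z_m^h$. For this commodity, a node $v$ at depth $i\ge1$ {\em carries} the set $U_{v_i+\pi_i}$. These shifts spread the load evenly, which lets us choose the capacities without knowing a cover.

Each service has sources at the root, of total size $w_*$, and functions of levels $0,\dots,h$.
\begin{itemize}
\item Level $0$ consists of one destination, at the root.
\item A function of level $i\ge1$ has output size $w_i$ and a {\em label} in $U$. It is available at the depth-$i$ nodes that carry a set containing its label.
\item The inputs of a function of level $i<h$ are functions of level $i+1$, exactly one for each label. The inputs of a function of level $h$ are all the sources.
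\end{itemize}
The destination has output size $1$. All computation requirements are $0$, and all node capacities are $1$. We use two versions, each with auxiliary numbers $\nu_i$.

\emph{Layered service: }
Start from case (a). Each level $i\ge1$ has one function per label, and there are $m_0$ sources of size $1$. Let
$$M=m_0g^h,\quad w_i=1,\quad w_*=m_0,\quad \nu_i=k^im_0 .$$

\emph{Tree service: }
Start from case (b). Level $i$ has one function for each word $z\in U^i$, labeled by the last letter of $z$. For $i<h$, the inputs of $z$ are its one-letter extensions. There is one source. Let
\begin{align*}
M&=h(2B)^h, & w_i&=M^ik^{h-i},\\
w_*&=(BM)^h, & \nu_i&=(Bk)^i .
\end{align*}

In both versions, a link of depth $i$ has capacity $m^{h-i}\eta_i$, where $\eta_i=\nu_iw_i+k^iw_*$. Let $\Gamma=g^h$.

\begin{lem}\label{lm:gap}
In a yes instance, the all-ones rate vector belongs to $\Lambda$. For the tree service, this also holds under single execution. In a no instance, any policy finishes at most $4tm^h/\Gamma$ requests in $t$ slots, even with recomputation.
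\end{lem}

The proofs of this lemma and of Theorems~\ref{th:hard} and~\ref{th:tree} are in Appendix~\ref{ap:hard}.

\section{Extensions}\label{sc:extensions}

\subsection{Full-duplex links}
Suppose that each link is replaced by two opposite directed links whose capacities differ by a factor of at most $\rho$. Run Algorithm~\ref{alg} on the undirected network in which each link has the smaller of the two capacities. Its decisions are feasible in the full-duplex network. The capacity region of the full-duplex network is contained in $1+\rho$ times that of the undirected one, so the policy is efficient with ratio $8(1+\rho)\beta$.

Theorems~\ref{th:hard} and~\ref{th:tree} remain valid for $\rho=1$. Giving each direction the full capacity at most doubles the bound in Lemma~\ref{lm:gap}, which affects only the constants in the proofs.

\subsection{Directed networks}
In a directed network, multicast routing alone contains the directed Steiner tree problem, for which superpolylogarithmic hardness was recently shown under a satisfiability hypothesis \cite{dst}. For service graphs, our construction shows that Theorem~\ref{th:policy} fails without some symmetry between the two directions.

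\begin{thm}\label{th:directed}
Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no policy for directed networks with recomputation is efficient with ratio $\exp((\ln n)^{1-\epsilon})$, for any constant $\epsilon\in(0,1)$.
\end{thm}

The proof is at the end of Appendix~\ref{ap:hard}.

\section{Conclusion}\label{sc:conclusion}
We studied the throughput of efficient policies in undirected computing networks with multicast, recomputation, and placement constraints. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, the best ratio is $\exp(\Theta(\sqrt{\log n\log\log n}))$, and in terms of the service size it is $W$ to the first power, up to factors $W^{\epsilon}$ and $\mathrm{polylog}\,n$. Under single execution, our bounds in terms of $n$ differ by a factor of $\sqrt{\log\log n}$ in the exponent, and we leave this gap open.

\section{Appendix}

\subsection{Approximate minimum-cost embedding}\label{ap:oracle}

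\emph{Proof of Lemma~\ref{lm:family}: }
Fix an optimal embedding, and let $X_K=\{a:S_a\cap K\ne\emptyset\}$. This is a covering family, and the second sum in \eqref{eq:famcost} is the computation cost of the embedding.

If $X_K$ cuts $a$, then some link of $E_a$ has exactly one end in $K$. With recomputation, this is because a consumer of $a$ has a site in $K$ while $a$ has none. Under single execution, it is because $E_a$ connects the sites of $a$ and of its consumers, and these lie on both sides.

The ends of a link $e$ are at distance at most $p_e$. They lie in different level-$i$ clusters with probability at most
$$\sum_{i'=1}^{i}\frac{c_0p_e\ln n}{\sigma^{h-i'}}\le\frac{2c_0p_e\ln n}{\sigma^{h-i}} .$$
The term $i'=h$ is at least $1$, so it accounts for the partition into single nodes. When the ends are separated, $e$ leaves two level-$i$ clusters, each of length $\sigma^{h-i+1}$. The expected total length of the clusters that $e$ leaves is therefore at most $4c_0h\sigma p_e\ln n$. Multiply by $w_a$, and sum over all $a$ and $e\in E_a$.

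\medskip
\emph{Proof of Lemma~\ref{lm:uncross}: }
With recomputation, $\kappa(X)=w(X\cup I(X))-w(X)$, where $I(X)$ is the set of inputs of members of $X$ and $w(\cdot)$ denotes total size. This is a coverage function minus an additive function. Under single execution, $\kappa$ is the cut function of a weighted hypergraph. In both cases it is submodular:
\begin{equation}\label{eq:sub}
\kappa(X\cap X')+\kappa(X\cup X')\le\kappa(X)+\kappa(X').
\end{equation}
Under single execution, $\kappa$ is also unchanged by complementation. Applying \eqref{eq:sub} to $X$ and $\OO\setminus X'$ then gives
\begin{equation}\label{eq:posi}
\kappa(X\setminus X')+\kappa(X'\setminus X)\le\kappa(X)+\kappa(X').
\end{equation}

\emph{Uncrossing: }
Apply the following moves for as long as possible. In the first two, $K'$ is a child of $K$ with $X_{K'}\not\subseteq X_K$, so $K$ is not the root.
\begin{enumerate}
\item If $\kappa(X_K\cap X_{K'})\le\kappa(X_{K'})$, replace $X_{K'}$ by $X_K\cap X_{K'}$.
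\item Otherwise, replace $X_K$ by $X_K\cup X_{K'}$. By \eqref{eq:sub}, this strictly decreases $\kappa(X_K)$.
\item Under single execution, if the sets of two siblings intersect, remove the intersection from one of them. By \eqref{eq:posi}, that sibling can be chosen so that its $\kappa$ does not increase.
\end{enumerate}
Each move preserves the covering property. Move 1 removes only functions that the parent does not hold, move 2 adds only functions that a child holds, and move 3 removes only functions that a sibling keeps. No value $\kappa(X_K)$ increases and no leaf set grows, so the cost does not increase.

The sum $\sum_K\kappa(X_K)$ is a polynomially bounded nonnegative integer, so move 2 occurs polynomially many times. Moves 1 and 3 decrease $\sum_K|X_K|$, so only polynomially many of them can occur in a row. The process thus ends in polynomial time.

At the end, the set of each cluster that is not a leaf equals the union of the sets of its children. Under single execution, this union is disjoint. Let $S_a=\{u:a\in X_u\}$. Then $S_a$ is a nonempty subset of $\NN_a$, it has one element under single execution, and $X_K=\{a:S_a\cap K\neq\emptyset\}$.

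\emph{Routing: }
Choose a node in every cluster as its {\em hub}. Whenever $X_K$ cuts $a$, let $K^+$ be the parent of $K$, and add to $E_a$ a shortest path between the hubs of $K$ and $K^+$. If $a\in X_{K^+}$, also add a shortest path from the hub of $K^+$ to a site of $a$ in $K^+$. Each of these paths has length at most $\Delta_K$, so the total cost is at most twice \eqref{eq:famcost}.

It remains to check that this is an embedding. Let $v\notin S_a$ be a site of a consumer $b$ of $a$, and let $K^*$ be the lowest cluster that contains $v$ and has $a\in X_{K^*}$. Every cluster $K$ below $K^*$ that contains $v$ has $b\in X_K$ and $a\notin X_K$. Since $(b,a)\in\Pi_a$ in both regimes, all these sets cut $a$. Hence $E_a$ joins $v$ to the hub of $K^*$, and joins that hub to a site of $a$.

\medskip
\emph{Proof of Lemma~\ref{lm:round}: }
The first and third conditions on a covering family always hold, since $\theta_\VV=1$ and all thresholds are positive. For the second, fix $a$ and a cluster $K$ that is not a leaf. Condition on a value of $\theta_K$ for which $a\in X_K$. For each child $K'$, let $z_{K'}=y_{a,K'}/\theta_K$. There are at most $n$ children and $\sum z_{K'}\ge1$, so
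$$\sum_{K'}\Big(z_{K'}-\frac1{2n}\Big)^+\ge\frac12 .$$
The events $a\in X_{K'}$ are conditionally independent, with probabilities $\min\{1,\gamma(z_{K'}-\frac1{2n})^+\}$. The probability that none of them occurs is at most $e^{-\gamma/2}=n^{-26}$. There are at most $hn^2\le n^3$ pairs $(a,K)$, which proves the first claim.

For the second claim, note that
$$\E[1/\xi_K]=\gamma\ln(1+2n/\gamma)\le\gamma^2 .$$
Let $K$ have level $i\ge1$ and parent $K^+$. Given $\theta_{K^+}$, the threshold $\theta_K$ is uniform on an interval of length $\theta_{K^+}/\gamma$. For any interval $J$, therefore,
\begin{equation}\label{eq:density}
\Pr(\theta_K\in J)\le\gamma|J|\,\E[1/\theta_{K^+}]\le\gamma^{2i-1}|J|\le\gamma^{2h}|J| .
\end{equation}
With recomputation, $X_K$ cuts $a$ exactly when $y_{a,K}<\theta_K\le\max_by_{b,K}$, where $b$ ranges over the consumers of $a$. Under single execution, it does so exactly when $\min_by_{b,K}<\theta_K\le\max_by_{b,K}$, where $b$ ranges over $a$ and its consumers. Either interval has length at most $x_{a,K}$. Also, $a\in X_u$ exactly when $\theta_u\in(0,y_{a,u}]$. Applying \eqref{eq:density} to each term of \eqref{eq:famcost} completes the proof.

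\medskip
\emph{Proof of Theorem~\ref{th:oracle}: }
We run the following two algorithms and return the cheaper embedding.

\emph{First bound: }
Cluster the nodes, solve the linear program, and round it. If the result is a covering family, apply Lemma~\ref{lm:uncross}. Otherwise, choose any one site for each function and let $E_a=\EE$, which costs at most $2n\cdot n^2\cdot n^{19}$. By Lemmas~\ref{lm:family}--\ref{lm:round}, the expected cost is at most
$$8c_0h\sigma\gamma^{2h}\ln n\cdot\OPT_c(p)+2/n .$$
Both $\ln\sigma$ and $h\ln\gamma$ are $O(\psi(n))$, so the coefficient is $e^{O(\psi(n))}$. By \eqref{eq:density}, drawing each $\xi_K$ with polynomially many bits changes the outcome with exponentially small probability. This is absorbed by the additive term $1$.

\emph{Second bound: }
We use the following result \cite{gkr,frt}. Given a graph with $N$ vertices and nonnegative edge lengths, a root, and at most $N$ groups of vertices, a randomized polynomial-time algorithm finds a tree that contains the root and meets every group. Its expected length is $O(\log^3N)$ times the minimum.

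The connected components of the service can be embedded separately, so assume that there is only one. Give link $e$ length $Wp_e$. For each $a$ and each $u\in\NN_a$, attach a new vertex $(a,u)$ to $u$ by an edge of length $p_ur_a$. The new vertices of $a$ form a group, and the root is the node of any source. Given a tree that meets all groups, execute each $a$ at one node $u$ for which $(a,u)$ is in the tree, and let $E_a$ consist of all network links of the tree. This embedding is valid in both regimes, and its cost is at most the length of the tree.

Conversely, consider the union of the sets $E_a$ in an optimal embedding. By induction along the service, every site of a function $b$ is connected in this union to the node of every source from which $b$ is reachable. If $a$ is an input of $b$, then both are reachable from a common source, so all sites of $a$ and $b$ lie in one component. Since the service is connected, all sites lie in one component. A spanning tree of that component, with one new vertex for each function, has length at most $W\cdot\OPT_c(p)$. The expected cost of the algorithm is thus $O(W\log^3n)\,\OPT_c(p)$.

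\subsection{Virtual and physical queues}\label{ap:policy}

\emph{Proof of Lemma~\ref{lm:virtual}: }
Since $8\beta\blam\in\Lambda$, taking the inner product of \eqref{eq:region} with $p$ gives $8\beta\sum_c\lambda_c\OPT_c(p)\le p\cdot\mu$. The arrivals in slot $t$ are independent of $\tilde Q(t)$. By Theorem~\ref{th:oracle},
\begin{align*}
\E[\,8\tilde Q(t)\cdot\ell(t)\mid\tilde Q(t)]&\le8\sum_c\lambda_c\big(\beta\OPT_c(p)+1\big)\\
&\le p\cdot\mu+8n^2\\
&\le\tilde Q(t)\cdot\mu+10n^2 .
\end{align*}
There are at most $2n$ resources, and $|8\ell_j(t)-\mu_j|\le8n^4$. Squaring \eqref{eq:virtual} and summing over $j$ therefore gives
$$\E\|\tilde Q(t+1)\|_2^2-\E\|\tilde Q(t)\|_2^2\le128n^9+20n^2\le n^{12}.$$
As $\tilde Q(0)=0$, we obtain $\E\|\tilde Q(F)\|_2\le n^6\sqrt F$. Finally, \eqref{eq:virtual} implies $8Z_j\le F\mu_j+\tilde Q_j(F)$, and $\mu_j\ge1$.

\medskip
\emph{Proof of Theorem~\ref{th:policy}: }
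The running time is polynomial by Theorem~\ref{th:oracle}. The schedule is feasible, because the tasks of a request are performed in order and in different rounds. Suppose that $8\beta\blam\in\Lambda$.

\emph{Service time of a batch: }
Condition on the requests of a frame and on their embeddings. Let $Y_{j,i}$ be the work at resource $j$ in round $i$. A given task falls in round $i$ with probability at most $1/H$, so $\E Y_{j,i}\le Z_j/H$. Moreover, $Y_{j,i}$ is a sum of at most $n^2F$ independent terms in $[0,n]$, one for each request. Hence $\E|Y_{j,i}-\E Y_{j,i}|\le n^2\sqrt F$. Round $i$ lasts at most
$$1+\max_j\frac{Y_{j,i}}{\mu_j}\le1+\max_j\frac{Z_j}{H\mu_j}+\sum_j|Y_{j,i}-\E Y_{j,i}|$$
slots. Sum over the rounds, remove the conditioning, and apply Lemma~\ref{lm:virtual}. The service time $D$ of the batch satisfies
$$\E D\le2n^2+\frac F4+2n^6\sqrt F+4n^5\sqrt F\le\frac F2 ,$$
where we used $F=n^{14}$ and $n\ge16$. Also, $D$ is at most $2H$ plus the total work of the batch, so $D\le2n^2+2n^5F\le n^{20}$.

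\emph{Waiting time of a batch: }
The virtual queues are reset in every frame, so the service times $D_f$ of the batches are i.i.d. The time $\omega_f$ for which batch $f$ waits satisfies $\omega_1=0$ and
$$\omega_{f+1}=(\omega_f+D_f-F)^+ .$$
Thus $\omega_f$ is stochastically dominated by the stationary waiting time $\omega$. Kingman's bound \cite{kingman} gives
$$\E\omega\le\frac{\mathrm{Var}(D)}{2(F-\E D)}\le n^{26}.$$
A request of frame $f$ is finished within $F+\omega_f+n^{20}$ slots of its arrival, and $\omega_f$ is independent of the arrivals in that frame. This bounds the expected delay. At most $n^2$ requests arrive per slot, so the expected number of unfinished requests at any time is at most
$$n^2\sum_{s\ge0}\Pr(F+\omega+n^{20}\ge s)=O(n^{28}).$$

\subsection{Lower bounds}\label{ap:hard}

\emph{Proof of Lemma~\ref{lm:gap}: }

\emph{Yes instance: }
Fix a cover with at most $k$ sets. For each $u\in U$, let $j(u)$ be the index of a set of the cover that contains $u$. We embed commodity $\pi$ from the top down, starting with the destination at the root. Whenever a function of level $i<h$ is executed at a node $v$, its input with label $u$ is executed at the child of $v$ with last letter $j(u)-\pi_{i+1}$. The output of that input is sent to $v$. The sources are multicast from the root to all nodes used.

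At most $k^i$ nodes of depth $i$ are used, so the sources place a total load of at most $k^iw_*$ on the links of depth $i$. In the layered service, each used node of depth $i-1$ receives $|U|$ outputs, which are shared by the functions executed there. The number of outputs sent over links of depth $i$ is thus at most $k^{i-1}m\le k^im_0=\nu_i$. In the tree service, each function is executed once, and this number is $|U|^i\le\nu_i$. In both cases, the links of depth $i$ carry a total load of at most $\eta_i$.

The load of commodity $\pi$ on the uplink of $v$ equals the load of commodity $0$ on the uplink of $v+(\pi_1,\dots,\pi_i)$. As $\pi$ varies, the latter node takes each value in $\mathbb Z_m^i$ exactly $m^{h-i}$ times. One request of every commodity therefore loads a link of depth $i$ by at most $m^{h-i}\eta_i$, which is its capacity.

\emph{No instance: }
Charge $p_i$ for each packet sent over a link of depth $i$, where
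$$p_h=\frac1{w_*},\qquad p_i=\frac{(gk)^{h-i-1}}{w_{i+1}}\quad(1\le i<h).$$
Fix a finished request. For a node $v$, let $\chi(v)$ be the charge for the transmissions of this request on the uplink of $v$, if there is one, and on all links below $v$. We claim that if a function of level $i$ is executed at $v$, then
\begin{equation}\label{eq:claim}
\chi(v)\ge(gk)^{h-i}.
\end{equation}
We use downward induction on $i$. If $i=h$, then all $w_*$ source packets cross the uplink of $v$, so $\chi(v)\ge1$.

Let $i<h$. The inputs of the function are available only at depth $i+1$. Each input is therefore either executed at a child of $v$, or not executed anywhere in the subtree of $v$. In the second case, which cannot occur when $i=0$, all its $w_{i+1}$ packets cross the uplink of $v$, for a charge of $(gk)^{h-i-1}$.

Let $d$ be the number of children of $v$ that execute some input, and let $d'$ be the number of inputs of the second kind. The sets carried by these $d$ children, together with one set for each of the $d'$ labels, cover $U$. Hence $d+d'\ge gk$. By induction, each of the $d$ children has $\chi\ge(gk)^{h-i-1}$. These $d+d'$ charges are for disjoint sets of transmissions, which proves \eqref{eq:claim}.

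Taking $i=0$, every finished request is charged at least $\Gamma k^h$. There are $m^i$ links of depth $i$, so the total charge in one slot is at most $m^h\sum_ip_i\eta_i$. It remains to show that $\sum_ip_i\eta_i\le4k^h$.

For the layered service, $\eta_i=2k^im_0$ and $k\ge M=m_0g^h$. Thus
$$\sum_{i=1}^hp_i\eta_i=2k^h+2m_0k^{h-1}\sum_{i=1}^{h-1}g^{h-i-1}\le4k^h .$$
For the tree service, $\eta_i=(BM)^ik^h+k^i(BM)^h$, so $p_h\eta_h=2k^h$. For $i<h$, we have $p_i=2^{h-i-1}/M^{i+1}$. Since $M\le k$,
\begin{align*}
p_i\eta_i&=\frac{2^{h-i-1}}{M}\big(B^ik^h+B^hk^iM^{h-i}\big)\\
&\le\frac{(2B)^hk^h}{M}=\frac{k^h}{h}.
\end{align*}
The sum is therefore at most $3k^h$.

\medskip
\emph{Proof of Theorems~\ref{th:hard} and~\ref{th:tree}: }

\emph{From a policy to an algorithm: }
Suppose that a policy is efficient with a ratio that satisfies $1\le\alpha\le\Gamma/32$ on the constructed instance. Let the integer $R=\mathrm{poly}(n)\ge1$ be its backlog bound. Choose a power of two $\lambda\in[16/\Gamma,32/\Gamma)$, and give every commodity independent Bernoulli arrivals of rate $\lambda$. Simulate the policy for $t=R\Gamma$ slots, and answer {\em no} if at least $4R$ requests are unfinished. Since $\Gamma\le m^h\le n$, this takes time polynomial in $n$.

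In a yes instance, $\alpha\lambda\le1$. By Lemma~\ref{lm:gap} the backlog bound applies, and by Markov's inequality the answer is wrong with probability at most $1/4$.

In a no instance, at most $4Rm^h$ requests are finished. The number of arrivals is binomial with mean at least $16Rm^h$. By Chebyshev's inequality, it is at least $8Rm^h$ with probability at least $3/4$, and then the answer is correct.

The policy thus decides the set cover instance with bounded error in time $\mathrm{poly}(n)$. It remains to choose $h$ so that $\alpha\le\Gamma/32$ for all large $m_0$.

\emph{Layered service: }
Here $m=m_0^2\Gamma$, $n=m^{O(h)}$, and $W\le3hm$. For a constant $A\ge1$, let $h=\lceil A\ln m_0/\ln g\rceil$. Then $m_0^A\le\Gamma\le gm_0^A$, and
$$\ln n=O\Big(\frac{\ln^2m_0}{\ln\ln m_0}\Big),\qquad\psi(n)=O(\ln m_0).$$
In particular, $n$ is quasi-polynomial in $m_0$. With $A=1$ and a sufficiently small constant $c$,
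$$e^{c\psi(n)}\le\sqrt{m_0}\le\Gamma/32 ,$$
which proves part 1 of Theorem~\ref{th:hard}. With $A=4/\epsilon$, we have $\Gamma^\epsilon\ge m_0^4$, and so
$$W^{1-\epsilon}\ln^qn\le\frac{3hm_0^2\,\Gamma\ln^qn}{\Gamma^{\epsilon}}\le\frac{\Gamma}{32},$$
which proves part 2. For part 3, take instead $h=\lceil q\rceil+1$. Then $n$ is polynomial in $m_0$, and $\Gamma=\Omega(\ln^{q+1}n)$.

\emph{Tree service: }
Let $h=\lceil\ln m_0\rceil$. Then $m=hm_0(2B)^h=e^{O(h)}$ and $n=m^{O(h)}=e^{O(h^2)}$, which is quasi-polynomial in $m_0$. Since $\Gamma=2^h$, we have $e^{c\sqrt{\ln n}}\le\Gamma/32$ for a sufficiently small constant $c$. This proves Theorem~\ref{th:tree}.

\medskip
\emph{Proof of Theorem~\ref{th:directed}: }
Use the layered service with $M=1$, and direct every tree link toward the root, with capacity $m^{h+1}$. Replace the sources by one source of size $1$ at a new node. Join this node to every leaf by a directed link of capacity $k^h$.

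In a yes instance, use the placement from the proof of Lemma~\ref{lm:gap}. Each commodity sends at most $m$ packets over any tree link, and each leaf is used by at most $k^h$ commodities. The all-ones rate vector is therefore in $\Lambda$.

In a no instance, a function of level $i<h$ that is executed at $v$ can obtain its inputs only from the children of $v$. At least $gk$ children must execute one of them. By induction, a finished request sends the source packet to at least $(gk)^h$ leaves. Hence at most $tm^h/\Gamma$ requests are finished in $t$ slots, and the simulation argument above applies.

Finally, let $h=\lceil(\ln m_0)^{1/\epsilon}\rceil$. Then $\ln n=O(h\ln m_0)=O(h^{1+\epsilon})$, so $n$ is quasi-polynomial in $m_0$ and $(\ln n)^{1-\epsilon}=o(h)$. Since $\Gamma\ge2^h$, the assumed ratio is at most $\Gamma/32$ for large $m_0$.

\end{document}
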